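\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\Y}{\overline{\mathbf{Y}}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\dto}{\overset{d}{\rightarrow}}

\title{\textbf{Testing for Regime Switching When Regime Persistence Can Equal an Autoregressive Root}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what happens to the likelihood ratio test of one regime against two when the autocorrelation of the hidden chain can equal a root of the autoregression. The model is a Gaussian autoregression of any order, stationary under the null hypothesis, in which the intercept and any chosen subset of the other parameters switch. The parameter space is compact, the null parameter is interior, and the transition probabilities are bounded away from zero and one. At such a root, the nonsingularity condition of the existing theory fails. We derive the asymptotic null distribution, provided that neither zero nor a root is an endpoint of the range of the autocorrelation. Each real root in this range contributes its own term, which involves higher cumulants of the chain. If one of these roots is nonzero and the autoregressive coefficients do not switch, the two-regime estimator of the first coefficient converges only at rate $n^{-1/4}$. The limit distribution can be discontinuous in the null parameter. Nevertheless, at levels below one half, the parametric bootstrap test has asymptotically exact size uniformly on compact sets of such null parameters, with no further condition on the roots.
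\end{abstract}

\section{Introduction}

Autoregressions whose parameters follow a hidden Markov chain have been a standard tool of empirical macroeconomics and finance since Hamilton (1989). Any application must first decide whether a second regime is needed. The likelihood ratio test (LRT) of this hypothesis is nonstandard, because the transition probabilities disappear under the null hypothesis and the score for the difference between regimes vanishes. Early analyses include Hansen (1992), Garcia (1998), and Cho and White (2007).

A switching autoregression has two sources of persistence: the roots of the autoregressive polynomial and the autocorrelation $\varrho$ of the chain. Since $\varrho$ is not identified under the null hypothesis, maximizing the likelihood moves it across any real root that lies in its range. This paper asks what the LRT does when the two coincide, an event that we call \emph{resonance}.

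The closest results are those of Qu and Zhuo (2021) and Kasahara and Shimotsu (2018) [KS hereafter]. Qu and Zhuo keep $\varrho$ positive and bounded away from zero. They obtain a limit generated by second-order scores, and they also propose a finite-sample refinement. KS admit $\varrho=0$ and show that, with normal errors, this point adds a term that requires a fourth-order expansion. Their analysis assumes that the covariance matrix of a generalized score is nonsingular for every $\varrho$. That assumption fails at resonance. It therefore fails on an open set of null parameters, including every AR(1) whose coefficient lies in the range of $\varrho$. The one-regime design in the simulations of KS, with coefficient $0.5$, is an example.

We treat Gaussian autoregressions of any order in which the intercept and any subset of the remaining parameters switch. As in KS, the parameter space is compact, the null process is stationary with an interior parameter, and the transition probabilities are bounded away from zero and one. We do not cover exogenous regressors, or densities that depend on lagged regimes. There are four results. The first three require that neither zero nor a root be an endpoint of the range of $\varrho$.

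First, we derive the asymptotic null distribution without any nonsingularity assumption and with roots of any multiplicity. It is the maximum of the second-order term and one further term for each real root in the range of $\varrho$, with $\varrho=0$ acting as an additional root. When only the intercept switches, the limit is explicit and these further terms determine its upper tail. In an AR(1) example, a nominal 5\% test based on the second-order term has asymptotic size above 12\%.

Second, suppose that the autoregressive coefficients are common to both regimes and that a nonzero root lies in the range of $\varrho$. With probability bounded away from zero, the fitted chain copies that root. The two-regime estimator of the first autoregressive coefficient converges at rate $n^{-1/4}$, and we find its limit distribution.

Third, each root in the range generates contiguous alternatives in which the intercepts differ by order $n^{-1/8}$. The alternatives of this order in KS have $\varrho\to0$, whereas at a nonzero root the regimes remain serially dependent.

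Fourth, the parametric bootstrap test at any level below one half has asymptotically exact size, uniformly on compact sets of interior stationary null parameters. This holds although the limit distribution can be discontinuous, and it accounts for the good bootstrap sizes that KS report in a one-regime design outside their assumptions. Earlier bootstrap results are pointwise; see KS, Qu and Zhuo (2021), and the general criterion of Tuvaandorj (2026). Rodriguez-Rondon and Dufour (2026) control the level in another way, by maximizing Monte Carlo $p$-values over the null parameter.

Several ingredients have precedents. Carrasco, Hu, and Ploberger (2014, Section 5 and Lemma D.9) study when their second-order test has power in an autoregression, so the degeneracy of second-order scores in such models is not itself new. Bi, Zhang, and Calhoun (2026) observe that hidden persistent forcing is hard to see in the spectrum when time scales coalesce. Switching autoregressions are known to have ARMA autocovariances (Francq and Zako\"ian, 2001), and the process $Z_2$ below arises from common factors in ARMA models (Veres, 1987; Andrews and Ploberger, 1996). Our contribution is to determine the behavior of the likelihood at the degeneracy. To do so, we compare the switching model with a Gaussian ARMA model, handle the common factor exactly by polynomial division, and expand the remaining ratio in cumulants of the chain. We borrow a reparameterization of the variances from Kasahara and Shimotsu (2015), and conditioning on the infinite past from Douc, Moulines, and Ryd\'en (2004).

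Section 2 sets out the model, and Section 3 locates the degeneracy. Section 4 expands the likelihood, and Section 5 gives the null distribution. Sections 6, 7, and 8 treat the estimator, local alternatives, and the bootstrap. All proofs are in Section 9.

\section{Notation and assumptions}

Fix $s\ge1$ and let $\Y_{k-1}:=(Y_{k-1},\ldots,Y_{k-s})'$. For $\theta=(\mu,\beta',\sigma^2)'$, let $f_k(\theta)$ be the $N(\mu+\beta'\Y_{k-1},\sigma^2)$ density evaluated at $Y_k$. The regime $X_k\in\{1,2\}$ is a Markov chain with transition probabilities $p_{ij}$, and $Y_k$ has conditional density $f_k(\theta_j)$ when $X_k=j$.

The parameters $\theta_1,\theta_2$ lie in a compact set $\Theta_\theta\subset\R^{s+1}\times(0,\infty)$ and satisfy $\theta_1-\theta_2\in\R\times\V$. Here $\V\subset\R^{s+1}$ is spanned by those coordinates of $(\beta,\sigma^2)$ that are allowed to switch. Put $\iota:=1$ if $\sigma^2$ switches and $\iota:=0$ otherwise. Define
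\[
\varrho:=p_{11}+p_{22}-1,\qquad \alpha:=\frac{1-p_{22}}{1-\varrho},\qquad \kappa:=\frac{1-2\alpha}{\sqrt{\alpha(1-\alpha)}}.
\]
We parameterize the chain by $\pi:=(\varrho,\kappa)$. Its parameter space $\Theta_\pi$ is defined by $p_{11},p_{22}\in[\epsilon,1-\epsilon]$ and $\varrho\in\Theta_\varrho$, where $\epsilon\in(0,1/2)$ and $\Theta_\varrho$ is a closed subinterval of $[-1+2\epsilon,1-2\epsilon]$ of positive length. KS use the whole interval, and Qu and Zhuo use $[\epsilon,1-2\epsilon]$.

For $\vartheta=(\theta_1,\theta_2,\pi)$ and a fixed initial distribution $\xi$, let
\[
\ell_n(\vartheta):=\log\sum_{j_0,\ldots,j_n}\xi(j_0)\prod_{k=1}^np_{j_{k-1}j_k}f_k(\theta_{j_k}),\qquad \ell_{0n}(\theta):=\sum_{k=1}^n\log f_k(\theta).
\]
Let $\hat\vartheta$ and $\hat\theta_0$ be maximizers of these functions, and let $LR_n:=2[\ell_n(\hat\vartheta)-\ell_{0n}(\hat\theta_0)]$.

For $\beta\in\R^s$, write $Q_\beta(z):=z^s-\beta_1z^{s-1}-\cdots-\beta_s$. With $\theta^*$ denoting the null parameter, define
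\[
Q:=Q_{\beta^*},\qquad \phi(z):=z^sQ(1/z),\qquad B(z):=Q(z)/\phi(z).
\]
The \emph{roots} of the autoregression are the zeros of $Q$.

\begin{assumption}\label{a1}
The data are a stationary Gaussian autoregression with parameter $\theta^*$ in the interior of $\Theta_\theta$, and all roots have modulus less than one.
\end{assumption}

\begin{assumption}\label{a2}
The set $\mathcal{R}:=\{r\in\Theta_\varrho:rQ(r)=0\}$ contains no endpoint of $\Theta_\varrho$.
\end{assumption}

Replacing $Y_k$ by $(Y_k-\E Y_k)/\sigma^*$, and $\Theta_\theta$ by its image, changes none of $LR_n$, $\V$, $\beta$, and $\pi$. We therefore take $\theta^*=(0,\beta^{*\prime},1)'$. Then $\phi(L)Y_k=e_k$, where $L$ is the lag operator and the $e_k$ are iid $N(0,1)$. Let $\E_{k-1}$ denote integration over $e_k$.

Write $x_j:=e_{k-j}$ and $\Y:=\Y_{k-1}$. Let $\mathcal{H}$ be the Hilbert space of square integrable functions $h(x_0,x_1,\ldots)$ with $\E_{k-1}h=0$, and let $\G$ be a centered Gaussian process on $\mathcal{H}$ with covariance $\langle h,h'\rangle:=\E(hh')$. With $H_p$ the monic Hermite polynomials, the score of the one-regime model is
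\[
S_\eta:=(x_0,\ x_0\Y',\ H_2(x_0)/2)'.
\]
Let $\Pi$ be the projection onto the orthogonal complement of its elements. For $\K\subset\mathcal{H}$, define
\[
\Lambda(\K):=\sup_{h\in\K}\{2\G(\Pi h)-\|\Pi h\|^2\}.
\]
The sets $\K$ below are built from finitely many smooth families in $\mathcal{H}$, along which we take continuous versions of $\G$.

Finally, let $\M_{i_1,\ldots,i_p}:=\prod_jH_{n_j}(x_j)/n_j!$, where $n_j$ counts the occurrences of $j$ among $i_1,\ldots,i_p$. Different multisets of indices give orthogonal functions, with squared norm $1/\prod_jn_j!$. The closed span of those with $p$ indices is the $p$th \emph{chaos}. We use the conventions $0^0=1$ and $y_+:=\max\{y,0\}$, and $\mathcal{C}$ is a generic constant.

\section{Degeneracy at the autoregressive roots}

Let $U_k:=(\mathbb{I}\{X_k=1\}-\alpha)/\sqrt{\alpha(1-\alpha)}$. Under stationarity, $U_k$ has mean zero, variance one, skewness $\kappa$, and autocorrelations $\varrho^{|j|}$. For $v\in(0,1)$, consider
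\begin{equation}\label{example}
Y_k=\delta U_k+rvY_{k-1}+\sqrt v\,e_k,\qquad \varrho=r,\qquad \delta^2=\frac{(1-v)(1-r^2v)}{1-r^2}.
\end{equation}
On the unit circle, $v|1-rz|^2+\delta^2(1-r^2)=|1-rvz|^2$. Hence, for every $v$, this switching model has exactly the autocovariances of an AR(1) with coefficient $r$ and unit innovation variance. The chain supplies part of the persistence, and the autoregressive coefficient shrinks to compensate.

To see the effect on the score, put $\zeta(\varrho):=x_0\sum_{j\ge1}\varrho^{j-1}x_j$. Up to a factor of two, this is the stationary version of the second-order score of KS for a switching intercept. Define also
\[
S_2(\varrho):=e_k\cdot\frac{B(L)}{1-\varrho L}\,e_{k-1}.
\]

\begin{proposition}\label{p-deg}
Under Assumption \ref{a1}, for $\varrho,\varrho'\in(-1,1)$, the function $S_2(\varrho)$ is orthogonal to $S_\eta$, $\langle S_2(\varrho),S_2(\varrho')\rangle=1/(1-\varrho\varrho')$, and
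\begin{equation}\label{proj}
\Pi\zeta(\varrho)=B(\varrho)S_2(\varrho),\qquad \Pi\Big[\phi(\varrho)\,x_0\sum_{j\ge0}\varrho^jY_{k-s-1-j}\Big]=S_2(\varrho).
\end{equation}
\end{proposition}

Thus $\zeta(\varrho)$ is a linear combination of the one-regime scores exactly when $Q(\varrho)=0$. Assumptions 7 and 8 of KS fail whenever a root lies in $\Theta_\varrho$.

\section{Quadratic expansion at resonance}

\subsection{Reparameterization}

Write $\theta_{X_k}=\bar\theta+U_k(\delta,\omega')'$, where $\bar\theta=(\nu,b',v)'$, $\delta\in\R$, and $\omega\in\V$. The \emph{Gaussian companion} of $\vartheta$ is the model
\[
Y_k=\nu+b'\Y_{k-1}+\delta\tilde U_k+\sqrt v\,\tilde e_k.
\]
Here $\tilde U_k$ is a Gaussian AR(1) with mean zero, variance one, and autocorrelation $\varrho$, independent of the iid $N(0,1)$ errors $\tilde e_k$. In the steady state of its Kalman filter, the prediction variance $P\ge0$ of $\delta\tilde U_k$ solves
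\[
P=\varrho^2vP/(v+P)+\delta^2(1-\varrho^2).
\]
By the implicit function theorem, $P/\delta^2$ is a smooth function of $(\delta^2,v,\varrho)$ near $\delta=0$, where it equals one. Put $\tau^2:=v+P$ and $a:=\varrho v/\tau^2$, so that $\varrho-a=\varrho P/\tau^2$. The companion's prediction error is $(1-\varrho L)(1-aL)^{-1}(Y_k-\nu-b'\Y_{k-1})$, with variance $\tau^2$.

Define $\gamma\in\R^s$ and $\lambda\in\R$ by division with remainder:
\[
Q_b(z)(z-\varrho)=Q_\gamma(z)(z-a)-\lambda.
\]
Setting $z=\varrho$ and comparing the coefficients of $z^s$ give, respectively,
\begin{equation}\label{division}
\lambda=(\varrho-a)Q_\gamma(\varrho),\qquad b_1=\gamma_1-(\varrho-a).
\end{equation}
With $\nu^\circ:=\nu(1-\varrho)/(1-a)$, the companion's density $p_k^G$ of $Y_k$ given the infinite past is therefore that of
\begin{equation}\label{companion}
N\Big(\nu^\circ+\gamma'\Y_{k-1}+\lambda\sum_{j\ge0}a^jY_{k-s-1-j},\ \tau^2\Big).
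\end{equation}

Let $\mathbf{1}_\sigma:=(0,\ldots,0,1)'\in\R^{s+1}$, and define
\[
\eta:=(\nu^\circ,\gamma',\tau^2)',\qquad w:=\omega+\iota\kappa\delta^2\mathbf{1}_\sigma/3,\qquad \psi:=(\eta-\theta^*,\delta,w).
\]
Since $\eta$ is smooth and $\eta=\bar\theta+O(\delta^2)$, the pair $(\psi,\pi)$ is a smooth system of coordinates near the null set $\{\theta_1=\theta_2=\theta^*\}=\{\psi=0\}$. For a small $d_0>0$, all points with $|\psi|\le d_0$ and $\pi\in\Theta_\pi$ are admissible. The likelihood will be approximately quadratic in
\begin{equation}\label{t}
t(\vartheta):=\big(\eta-\theta^*,\ \ \delta^2\varrho B(\varrho),\ \ \varrho^\iota\kappa\delta^3,\ \ (1+\kappa^2/3)\delta^4,\ \ \delta w,\ \ w\otimes w\big).
\end{equation}

\subsection{Generalized scores}

The third and fourth cumulants of the chain produce the scores
\[
S_3(\varrho):=\sum_{0\le i\le j}\varrho^j\M_{0,i,j},\qquad S_4(\varrho):=-2\sum_{0\le i\le j\le l}\varrho^{\,l+j-i}\M_{0,i,j,l}.
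\]
For $w=(w_\beta',w_\sigma)'\in\V$, let $W_j:=x_jw_\beta'\Y_{k-j-1}+w_\sigma H_2(x_j)/2$ and
\begin{align*}
A(\varrho;w)&:=H_2(x_0)w_\beta'\Y+\tfrac12w_\sigma H_3(x_0)+\sum_{j\ge1}\varrho^j(x_0W_j+W_0x_j),\\
D(\varrho;w)&:=\tfrac12H_2(x_0)(w_\beta'\Y)^2+\tfrac12w_\sigma H_3(x_0)w_\beta'\Y+\tfrac18w_\sigma^2H_4(x_0)+\sum_{j\ge1}\varrho^jW_0W_j.
\end{align*}
These are the usual second-order scores involving the other switching parameters. Put $C(\varrho):=S_3(\varrho)$ if $\iota=0$. If $\iota=1$, put
\[
C(\varrho):=\sum_{j\ge1}\varrho^{j-1}\Big[\tfrac23(\M_{0,0,j}+\M_{0,j,j})+\sum_{0<i<j}\M_{0,i,j}\Big],
\]
so that $\varrho C(\varrho)=S_3(\varrho)-A(\varrho;\mathbf{1}_\sigma)/3$.

Call a function of $(e_k,e_{k-1},\ldots)$ and a Euclidean parameter a \emph{smooth field} if it is almost surely $C^\infty$ in the parameter and, on each compact set, the supremum of each derivative, including order zero, has all moments finite. We include $\beta^*$ among the parameters through $Y_k=\phi(L)^{-1}e_k$. Let $p_k(\vartheta)$ be the two-regime density of $Y_k$ given the infinite past, constructed in Lemma \ref{l-smooth}, and let $g_k(\vartheta):=\log[p_k(\vartheta)/f_k(\theta^*)]$.

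\begin{proposition}\label{p-factor}
Under Assumption \ref{a1}, there is a smooth field $R_k(\psi,\pi,\beta^*)$, defined near $\{0\}\times\Theta_\pi\times\{\beta^*\}$, such that $g_k(\vartheta)=t(\vartheta)'R_k$. If $\bt=(t_\eta,t_2,t_3,t_4,u,\bar w\otimes\bar w)$ with $u,\bar w\in\V$ and $t_4\varrho^\iota\kappa=0$, then
\begin{equation}\label{score}
\bt'R_k(0,\pi,\beta^*)=[t_\eta+t_2q(\varrho)]'S_\eta+t_2S_2(\varrho)+t_3C(\varrho)+t_4S_4(\varrho)+A(\varrho;u)+D(\varrho;\bar w),
\end{equation}
where $q(\varrho)$ is a nonrandom vector.
\end{proposition}

The next proposition allows the null parameter $\theta_n^*$ to vary with $n$, as the bootstrap requires. The standardization and the function $t$ then refer to $\theta_n^*$. Let
\[
\T_n:=\{(\sqrt n\,t(\vartheta),\pi):|\psi|\le d_0,\ \pi\in\Theta_\pi\}.
\]
Write $\T_n\to\T$ if every point of $\T$ is a limit of points of $\T_n$ and every subsequential limit of such points is in $\T$. The set $\T$ is closed, and every subsequence of $\{\T_n\}$ has a convergent subsequence (Rockafellar and Wets, 1998, Theorem 4.18).

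\begin{proposition}\label{p-general}
Let $\theta_n^*\to\theta^*$, where $\theta^*$ is as in Assumption \ref{a1}. Let the $n$th sample follow the one-regime model with parameter $\theta_n^*$, with $\Y_0$ either stationary or nonrandom and bounded. Then (a) $\sqrt n\,t(\hat\vartheta)$ and $\sqrt n(\hat\theta_0-\theta_n^*)$ are $O_p(1)$; and (b) along any subsequence on which $\T_n\to\T$,
\[
LR_n\dto\Lambda(\K_\T),\qquad \K_\T:=\{\bt'R_k(0,\pi,\beta^*):(\bt,\pi)\in\T\}\subset\mathcal{H}.
\]
\end{proposition}

\section{Asymptotic null distribution}

\subsection{General switching}

The second-order expansion yields the cone
\[
\K_\reg:=\{\delta^2\varrho B(\varrho)S_2(\varrho)+\delta A(\varrho;w)+D(\varrho;w):\ \delta\in\R,\ w\in\V,\ \varrho\in\Theta_\varrho\}.
\]
For $r\in\mathcal{R}$, define $m_r\ge1$ and $c_r\ne0$ by $\varrho B(\varrho)\sim c_r(\varrho-r)^{m_r}$ as $\varrho\to r$. Let $I_r:=\R$ if $m_r$ is odd and $I_r:=c_r\R_+$ if $m_r$ is even, where $\R_+:=[0,\infty)$. Define
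\[
\K_r:=\{t_2S_2(r)+t_3C(r)+t_4S_4(r)+A(r;u):\ (t_2,t_3,t_4)\in\Gamma_r,\ u\in\V\}.
\]
Here $\Gamma_r:=I_r\times\R\times\R_+$, with two exceptions that arise when the variance switches and $r=0$:
\[
\Gamma_0:=\begin{cases}
\R\times\{0\}\times\R_+&\text{if }\iota=1,\ m_0=1,\\[3pt]
\Big\{(t_2,t_3,t_4)\in I_0\times\R\times\R_+:\ t_3^2\le\dfrac{3(1-2\epsilon)^2}{1-\epsilon+\epsilon^2}\,\dfrac{t_2t_4}{c_0}\Big\}&\text{if }\iota=1,\ m_0=2.
\end{cases}
\]
The case $m_0=2$ occurs when the fitted autoregression has exactly one lag too many. The following is the main result.

\begin{proposition}\label{p-main}
Under Assumptions \ref{a1} and \ref{a2},
\[
LR_n\dto\Lambda^*:=\max\Big\{\Lambda(\K_\reg),\ \max_{r\in\mathcal{R}}\Lambda(\K_r)\Big\},
\]
where the inner maximum is omitted if $\mathcal{R}$ is empty.
\end{proposition}

\begin{remark}
If $\Theta_\varrho=[-1+2\epsilon,1-2\epsilon]$ contains no root, then $\mathcal{R}=\{0\}$ and $m_0=1$, and we recover the limits in Propositions 10 and 12 of KS for this model.
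\end{remark}

\subsection{Switching intercept}

Let $Z_j(\varrho):=\G(S_j(\varrho))/\|S_j(\varrho)\|$ for $j=2,3,4$. These three processes are independent. With $y=\varrho\varrho'$, the inner products $\langle S_j(\varrho),S_j(\varrho')\rangle$ for $j=2,3,4$ are
\begin{equation}\label{cov}
\frac1{1-y},\qquad \frac{1+4y+y^2}{6(1-y)^2},\qquad \frac{(1+y)(1+4y+y^2)}{6(1-y)^3}.
\end{equation}
In particular, the law of $(Z_2,Z_3,Z_4)$ is free of $\theta^*$ and $s$.

\begin{corollary}\label{c-int}
Suppose that Assumptions \ref{a1} and \ref{a2} hold and $\V=\{0\}$. Then
\[
LR_n\dto\Lambda^*=\max\Big\{\sup_{\varrho\in\Theta_\varrho}\big[\operatorname{sgn}(\varrho Q(\varrho))Z_2(\varrho)\big]_+^2,\ \max_{r\in\mathcal{R}}\big[V_r+Z_3(r)^2+Z_4(r)_+^2\big]\Big\},
\]
where $V_r:=Z_2(r)^2$ if $m_r$ is odd and $V_r:=[\operatorname{sgn}(c_r)Z_2(r)]_+^2$ if $m_r$ is even. If $N_1$ and $N_2$ count the points of $\mathcal{R}$ with odd and even $m_r$, respectively, then
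\[
\lim_{y\to\infty}\frac{\Prob(\Lambda^*>y)}{\Prob(\chi_3^2>y)}=\frac{N_1}2+\frac{N_2}4.
\]
\end{corollary}

Each simple nonzero root thus adds as much to the far tail as a simple zero at $\varrho=0$ does.

\begin{remark}
The effect is present at conventional levels. Take $\V=\{0\}$, $s=1$, $\epsilon=0.05$, $\Theta_\varrho=[0.05,0.9]$, and any $\beta^*\in(0.05,0.9)$. Inequality \eqref{rice} below, with $N=2$ and $l<1.423$, gives $\Prob(\Lambda(\K_\reg)>5)<0.044$. The 5\% critical value of the second-order term is therefore at most $5$. However,
\[
\Prob(\Lambda^*>5)\ge\tfrac12\Prob(\chi^2_2>5)+\tfrac12\Prob(\chi^2_3>5)>0.126.
\]
\end{remark}

\begin{remark}\label{r-disc}
The limit law can be discontinuous in $\beta^*$. Take $\V=\{0\}$ and $Q(z)=(z-r)^2+c$, with $r\ne0$ interior to $\Theta_\varrho$ and zero not an endpoint. The law is the same for all small $c>0$, but its tail constant is larger by $1/4$ at $c=0$.
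\end{remark}

\section{The two-regime estimator under the null hypothesis}

For $r\in\mathcal{R}\setminus\{0\}$, let $T_r:=Z_4(r)_+/\|S_4(r)\|$, and let $\mathcal{E}_r$ be the event $\{\Lambda(\K_r)=\Lambda^*,\ T_r>0\}$.

\begin{proposition}\label{p-mle}
Suppose that Assumptions \ref{a1} and \ref{a2} hold and that $\beta$ does not switch. Then the events $\mathcal{E}_r$ are almost surely disjoint, each has positive probability, and the two-regime estimator satisfies
\[
n^{1/4}(\hat\beta_1-\beta_1^*)\dto-\sum_{r\in\mathcal{R}\setminus\{0\}}r\sqrt{T_r}\;\mathbb{I}\{\mathcal{E}_r\}.
\]
Moreover, for every $r\in\mathcal{R}\setminus\{0\}$ and $c>0$,
\[
\liminf_{n\to\infty}\Prob(|\hat\varrho-r|+|\hat\alpha-1/2|<c)\ge\Prob(\mathcal{E}_r).
\]
\end{proposition}

For an AR(1) with a nonzero coefficient in $\Theta_\varrho$, a spurious second regime therefore shrinks the estimated coefficient toward zero on the scale $n^{-1/4}$, as \eqref{example} suggests.

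\section{Local alternatives}

\begin{proposition}\label{p-local}
Let $\theta^*$ satisfy Assumptions \ref{a1} and \ref{a2}. Suppose that $(\sqrt n\,t(\vartheta_n),\pi_n)\to(\bt,\pi)$, and put $h_1:=\bt'R_k(0,\pi,\beta^*)$. Generate the data from $\vartheta_n$, with $\Y_0$ drawn from its null distribution and $X_0\sim\xi$ independently. These distributions are contiguous to the null distribution. Under them, Proposition \ref{p-main} holds with $\G(h)$ replaced by $\G(h)+\langle h,h_1\rangle$.
\end{proposition}

For $r\in\mathcal{R}$, take $\eta=\theta^*$, $w=0$, $\pi=(r,0)$, and $\delta=\bar\delta n^{-1/8}$. Then $\lambda=0$ by \eqref{division}, so the Gaussian companion is the null model itself. The stationary version of this alternative has exactly the mean and autocovariances of the null process.

Here $h_1=\bar\delta^4S_4(r)$. The limit of $LR_n$ is at least $(Z_4(r)+\bar\delta^4\|S_4(r)\|)_+^2$, so the limiting power at any fixed critical value tends to one as $\bar\delta\to\infty$. The process $Z_2$ acquires no drift. A statistic whose limit is a function of $Z_2$ alone therefore has the same limit as under the null hypothesis.

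\section{Uniform validity of the parametric bootstrap}

Generate a bootstrap sample from the one-regime model with parameter $\hat\theta_0$, starting at the observed $\Y_0$. Let $c_n^*$ be the $1-\alpha_0$ quantile of the conditional distribution of the statistic computed from that sample. Assumption \ref{a2} is not needed in this section.

\begin{proposition}\label{p-boot}
Let $\alpha_0\in(0,1/2)$, and let $\Theta_0$ be any compact set of parameters that satisfy Assumption \ref{a1}. Then
\[
\sup_{\theta^*\in\Theta_0}\big|\Prob_{\theta^*}(LR_n>c_n^*)-\alpha_0\big|\to0.
\]
\end{proposition}

A discontinuity such as that in Remark \ref{r-disc} often signals bootstrap failure, as in Andrews (2000). It is harmless here because the roots enter \eqref{t} only through $\delta^2\varrho B(\varrho)$. An estimation error of order $n^{-1/2}$ in $B$ is multiplied by $\delta^2\to0$.

\section{Appendix}

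\subsection{Proofs of the propositions and the corollary}

\begin{proof}[Proof of Proposition \ref{p-deg}]
Identify $x_0\sum_{j\ge0}c_jx_{j+1}$ with $\sum_jc_jz^j$. This is an isometry onto the Hardy space of the unit disk. The elements of $x_0\Y$ span $\mathcal{N}:=\{p/\phi:\deg p<s\}$, and the other two elements of $S_\eta$ are orthogonal to the whole space. The functions $\zeta(\varrho)$ and $S_2(\varrho)$ correspond to $1/(1-\varrho z)$ and $B(z)/(1-\varrho z)$.

On the unit circle, $\overline{Q(z)}=z^{-s}\phi(z)$. Hence $|B|=1$ there, which gives the stated inner product. For $0\le i<s$, the inner product of $z^i/\phi$ with $B/(1-\varrho z)$ equals that of $z^{i-s}$ with the analytic function $1/[\phi(z)(1-\varrho z)]$, and so it is zero.

A polynomial $p$ of degree at most $s$, whose reversal $z^sp(1/z)$ vanishes at $\varrho$, is $1-\varrho z$ times a polynomial of degree less than $s$. Thus $p/[\phi(z)(1-\varrho z)]\in\mathcal{N}$. Applying this to $p=\phi-B(\varrho)Q$ and to $p=\phi(\varrho)z^s-Q$ proves \eqref{proj}.
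\end{proof}

\begin{proof}[Proof of Proposition \ref{p-factor}]
Write $g_k=g_k^G+\Delta_k$, where $g_k^G:=\log[p_k^G/f_k(\theta^*)]$ and $\Delta_k:=\log(p_k/p_k^G)$. Both are smooth fields by Lemma \ref{l-smooth}. So are the coefficients in Taylor's formula with integral remainder, which we use throughout.

\emph{Step 1: the companion.} Regard $(\eta,\lambda,a)$ in \eqref{companion} as free variables. Since $g_k^G=0$ when $\eta=\theta^*$ and $\lambda=0$, we have $g_k^G=(\eta-\theta^*)'R_{1k}+\lambda R_{2k}$. At $\psi=0$, we have $R_{1k}=S_\eta$ and $R_{2k}=x_0\sum_j\varrho^jY_{k-s-1-j}$. By \eqref{division},
\[
\lambda=\frac{P}{\delta^2\tau^2}\Big\{\phi(\varrho)\,\delta^2\varrho B(\varrho)+\delta^2\varrho\,[Q_\gamma(\varrho)-Q(\varrho)]\Big\}.
\]
The first factor is smooth and equals one at $\psi=0$. The last term is linear in $\gamma-\beta^*$, with coefficients that vanish at $\psi=0$. Together with \eqref{proj}, this factors $g_k^G$ through the first two blocks of $t$ and gives the first two terms of \eqref{score}.

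\emph{Step 2: the terms of $\Delta_k$ that involve $\eta-\theta^*$ or $w$.} Write $\Delta_k(\eta,\delta,w)$, suppressing the other arguments. Since $\Delta_k(\eta,0,0)=0$ for all $\eta$, the difference $\Delta_k(\eta,\delta,w)-\Delta_k(\theta^*,\delta,w)$ is $(\eta-\theta^*)'$ times a smooth field that vanishes at $\psi=0$. From now on let $\eta=\theta^*$, so that $\bar\theta=\theta^*+O(\delta^2)$.

Let $p_{[m,k]}$ be the density of $(Y_m,\ldots,Y_k)$ given $\Y_{m-1}$ when the chain starts from its stationary law, and define $p^G_{[m,k]}$ likewise. By Lemma \ref{l-smooth}, each Taylor coefficient of $\log p_k$ is the limit, as $m\to-\infty$, of the corresponding coefficient of $\log p_{[m,k]}-\log p_{[m,k-1]}$. The same holds for the companion. In the sums over dates below, this operation retains the terms whose latest date is $k$.

At $\bar\theta=\theta^*$ and with $d:=(\delta,\omega')'$, we have $p_{[m,k]}=\E_U\prod_if_i(\theta^*+U_id)$, where $\E_U$ averages over the chain. Therefore
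\[
\log\frac{p_{[m,k]}}{\prod_if_i(\theta^*)}=\frac12\sum_i\frac{d'\nabla^2f_i(\theta^*)d}{f_i(\theta^*)}+\sum_{i<j}\varrho^{j-i}(d'S_{\eta i})(d'S_{\eta j})+O(|d|^3),
\]
where $S_{\eta i}$ is the score at date $i$. There is no linear term. The quadratic terms that involve $\omega$ and have latest date $k$ sum, in the limit, to $\delta A(\varrho;\omega)+D(\varrho;\omega)$. The companion does not depend on $w$, and both $\omega-w$ and $\bar\theta-\theta^*$ are $O(\delta^2)$ and free of $w$. Hence
\[
\Delta_k(\theta^*,\delta,w)=\Delta_k(\theta^*,\delta,0)+\delta w'R_{Ak}+w'R_{Dk}w,
\]
where, at $\psi=0$, $u'R_{Ak}=A(\varrho;u)$ and $\bar w'R_{Dk}\bar w=D(\varrho;\bar w)$.

\emph{Step 3: the function $\Delta_k(\theta^*,\delta,0)$.} We have $U_k^2=1+\kappa U_k$ and $\E(U_{k+1}\mid U_k)=\varrho U_k$. For ordered dates with successive gaps $a_1,a_2,a_3$, it follows that the third moment is $\kappa\varrho^{a_1+a_2}$ and the fourth is $\varrho^{a_1+a_3}+\kappa^2\varrho^{a_1+a_2+a_3}$. The third and fourth cumulants are thus
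\begin{equation}\label{cumulants}
\kappa\varrho^{a_1+a_2}\qquad\text{and}\qquad\kappa^2\varrho^{a_1+a_2+a_3}-2\varrho^{a_1+2a_2+a_3}.
\end{equation}

When $w=0$, the only possibly nonzero element of $\omega$ is $\omega_\sigma=-\iota\kappa\delta^2/3$. Put $y_i:=Y_i-\nu-b'\Y_{i-1}$ and $\partial_i:=\partial/\partial y_i$, and let $\varphi_v(y)$ be the product of the $N(0,v)$ densities of $y_m,\ldots,y_k$. By the heat equation, the following are identities between Taylor series in $\delta$ at fixed $(y,v)$:
\[
p_{[m,k]}=\E_U\exp\Big\{\sum_iU_i\big(-\delta\partial_i+\tfrac12\omega_\sigma\partial_i^2\big)\Big\}\varphi_v,\qquad
p^G_{[m,k]}=\exp\Big\{\frac{\delta^2}2\sum_{i,j}\varrho^{|i-j|}\partial_i\partial_j\Big\}\varphi_v.
\]
The operators commute. Expanding the first in cumulants gives
\[
p_{[m,k]}=(1+\delta^3\mathcal{D}_3+\delta^4\mathcal{D}_4)p^G_{[m,k]}+O(\delta^5),
\]
where $\mathcal{D}_3$ and $\mathcal{D}_4$ have constant coefficients and
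\[
\mathcal{D}_3=-\frac16\sum_{i,j,l}\operatorname{cum}(U_i,U_j,U_l)\partial_i\partial_j\partial_l+\frac{\iota\kappa}6\sum_{i,j}\varrho^{|i-j|}\partial_i\partial_j^2.
\]
We need $\mathcal{D}_4$ in two cases only. If $\kappa=0$, then $\omega_\sigma=0$ and
\[
\mathcal{D}_4=\frac1{24}\sum_{i,j,l,l'}\operatorname{cum}(U_i,U_j,U_l,U_{l'})\partial_i\partial_j\partial_l\partial_{l'}.
\]
If $\iota=1$ and $\varrho=0$, then
\[
\delta^4\mathcal{D}_4=\Big[\frac{\omega_\sigma^2}8+\frac{\kappa\delta^2\omega_\sigma}4+\frac{(\kappa^2-2)\delta^4}{24}\Big]\sum_i\partial_i^4=-\frac{(1+\kappa^2/3)\delta^4}{12}\sum_i\partial_i^4.
\]

Now $p^G_{[m,k]}=\varphi_v+O(\delta^2)$, also after differentiation in $y$, and $(y,v)=(e,1)+O(\delta^2)$. Consequently,
\[
\log\frac{p_{[m,k]}}{p^G_{[m,k]}}=\frac{(\delta^3\mathcal{D}_3+\delta^4\mathcal{D}_4)\varphi_1}{\varphi_1}(e)+O(\delta^5).
\]
Use $(-\partial_i)^p\varphi_1=H_p(e_i)\varphi_1$ and \eqref{cumulants}, and retain the terms with latest date $k$. The Taylor coefficients of $\Delta_k(\theta^*,\delta,0)$ of orders $0$, $1$, and $2$ vanish. The coefficient of order $3$ is $\varrho^\iota\kappa C(\varrho)$. The coefficient of order $4$ is $(1+\kappa^2/3)S_4(\varrho)$ whenever $\varrho^\iota\kappa=0$. Thus
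\[
\Delta_k(\theta^*,\delta,0)=\varrho^\iota\kappa\delta^3C(\varrho)+(1+\kappa^2/3)\delta^4R_{4k},
\]
where $R_{4k}$ is smooth and equals $S_4(\varrho)$ when $\delta=0$ and $\varrho^\iota\kappa=0$. Adding the three steps completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p-general}]
Since $p_k$ is a density, $\E_{k-1}e^{g_k}=1$. Write $e^g=1+g+g^2\Psi(g)/2$, where $\Psi(g):=2\int_0^1(1-y)e^{yg}dy$. Then $\E_{k-1}g_k=-\E_{k-1}[g_k^2\Psi(g_k)]/2$, and Proposition \ref{p-factor} gives the exact identity
\begin{equation}\label{exact}
2\sum_{k=1}^ng_k(\vartheta)=2\sqrt n\,t'G_n-n\,t'J_nt,
\end{equation}
where
\[
G_n:=n^{-1/2}\sum_{k=1}^n(R_k-\E_{k-1}R_k),\qquad J_n:=n^{-1}\sum_{k=1}^n\E_{k-1}[R_kR_k'\Psi(g_k)].
\]

Let $(\psi,\pi,\beta^*)$ range over $|\psi|\le d_0$, $\Theta_\pi$, and a small closed ball. By Lemma \ref{l-clt}, $G_n$ converges weakly in the supremum norm to $G:=\G(R_k-\E_{k-1}R_k)$. Since $p_k$ is an average of $f_k(\theta_1)$ and $f_k(\theta_2)$,
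\[
|g_k|\le\mathcal{C}d_0(1+Y_k^2+|\Y_{k-1}|^2)\le\mathcal{C}d_0\Big(1+\sum_{j\ge0}\rho^je_{k-j}^2\Big)
\]
for some $\rho<1$. Thus $\sup e^{|g_k|}$ is square integrable when $d_0$ is small. The ergodic theorem for continuous fields with an integrable envelope shows that $J_n$ converges uniformly to the continuous function $J:=\E[R_kR_k'\Psi(g_k)]$.

By Lemma \ref{l-init}(b), $\hat\psi\to0$ in probability. By Lemma \ref{l-init}(a), Lemma \ref{l-nondeg}, and \eqref{exact}, there is $c>0$ such that, with probability approaching one,
\[
0\le2[\ell_n(\hat\vartheta)-\ell_{0n}(\theta_n^*)]\le O_p(1)\sqrt n\,|t(\hat\vartheta)|-c\,n|t(\hat\vartheta)|^2+O_p(1).
\]
The same argument applies to the submodel $\delta=0$, $w=0$, which is the one-regime model. This proves (a).

For (b), suppose that $(\sqrt n\,t(\vartheta_n),\pi_n)\to(\bt,\pi)$. Then $\psi_n\to0$. If $t_4>0$, then $|\delta_n|$ is of exact order $n^{-1/8}$, and the boundedness of $\sqrt n\varrho_n^\iota\kappa_n\delta_n^3$ forces $\varrho^\iota\kappa=0$. Hence \eqref{score} applies, and $h:=\bt'R_k(0,\pi,\beta^*)$ lies in $\mathcal{H}$. Pass to an almost sure representation of the tight quantities above. By \eqref{exact} and Lemma \ref{l-init}(a), along every such sequence,
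\begin{equation}\label{lan}
2[\ell_n(\vartheta_n)-\ell_{0n}(\theta_n^*)]\to2\G(h)-\|h\|^2.
\end{equation}

Every point of $\T$ is the limit of such a sequence. By (a), $(\sqrt n\,t(\hat\vartheta),\hat\pi)$ is tight, and its limit points lie in $\T$. It follows that these limit points maximize the right side of \eqref{lan} over $\T$, and that
\[
2[\ell_n(\hat\vartheta)-\ell_{0n}(\theta_n^*)]\to\sup_{h\in\K_\T}\{2\G(h)-\|h\|^2\}.
\]
The coordinate $t_\eta$ is unrestricted in $\T$, so this supremum equals
\[
\G(S_\eta)'[\E S_\eta S_\eta']^{-1}\G(S_\eta)+\Lambda(\K_\T).
\]
For the one-regime model, the same argument gives the first term alone. Subtracting proves (b).
\end{proof}

\begin{proof}[Proof of Proposition \ref{p-main}]
Take $\theta_n^*=\theta^*$, and let $\T$ be any subsequential limit of $\T_n$. By Proposition \ref{p-general}, it suffices to show that
\[
\Pi\K_\T=\Pi\Big(\K_\reg\cup\bigcup_{r\in\mathcal{R}}\K_r\Big).
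\]

\emph{Every limit lies in one of the cones.} Let $(\sqrt n\,t(\vartheta_n),\pi_n)\to(\bt,\pi)$. After passing to a subsequence, $\sqrt n\delta_n^2$ is bounded or tends to infinity.

In the first case, we may assume that $n^{1/4}(\delta_n,w_n)\to(\bar\delta,\bar w)$. Then $t_2=\bar\delta^2\varrho B(\varrho)$, $t_3=t_4=0$, and $u=\bar\delta\bar w$. By \eqref{score}, the limit is in $\K_\reg$ up to the span of $S_\eta$.

In the second case, $\varrho_nB(\varrho_n)\to0$, so $\varrho_n\to r\in\mathcal{R}$ and $t_2\in I_r$. Also $t_4\ge0$, and
\[
\sqrt n|w_n|^2=|\sqrt n\delta_nw_n|^2/(\sqrt n\delta_n^2)\to0.
\]
This gives a point of $\K_r$, provided that the restrictions in the two exceptional cases hold. Let $\iota=1$ and $r=0$, and write $t_{jn}$ for the coordinates of $\sqrt n\,t(\vartheta_n)$. Then
\begin{equation}\label{relation}
t_{3n}^2=\frac{\kappa_n^2}{1+\kappa_n^2/3}\;t_{4n}\;\sqrt n\delta_n^2\varrho_n^2.
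\end{equation}
The last factor $\sqrt n\delta_n^2\varrho_n^2$ tends to zero if $m_0=1$ and to $t_2/c_0$ if $m_0=2$. At $\varrho=0$, we have $\alpha=p_{11}\in[\epsilon,1-\epsilon]$. Hence $\kappa^2\le\bar\kappa^2:=(1-2\epsilon)^2/[\epsilon(1-\epsilon)]$, and
\[
\frac{\bar\kappa^2}{1+\bar\kappa^2/3}=\frac{3(1-2\epsilon)^2}{1-\epsilon+\epsilon^2}.
\]
Thus $(t_2,t_3,t_4)\in\Gamma_0$.

\emph{Every point of the cones is a limit.} For $\K_\reg$, take $(\delta_n,w_n)=n^{-1/4}(\bar\delta,\bar w)$ and $\pi=(\varrho,0)$, which is in $\Theta_\pi$ for every $\varrho\in\Theta_\varrho$.

For $\K_r$, it suffices to reach a dense subset of $\Gamma_r\times\V$, because $\T$ is closed and $\Theta_\pi$ is compact. Let $t_2\in I_r\setminus\{0\}$, $t_4>0$, and $u\in\V$. Put
\[
\delta_n:=t_4^{1/4}n^{-1/8},\qquad w_n:=u/(\sqrt n\delta_n).
\]
By the intermediate value theorem, there are $\varrho_n\to r$ with $\sqrt n\delta_n^2\varrho_nB(\varrho_n)=t_2$. The distance $|\varrho_n-r|$ has exact order $n^{-1/(4m_r)}$. Put $\kappa_n:=t_3/(\sqrt n\varrho_n^\iota\delta_n^3)$. There are three cases in which $\kappa_n\to0$:
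\begin{itemize}
\item if $\iota=0$ or $r\ne0$, then $\kappa_n=O(n^{-1/8})$;
\item if $\iota=1$, $r=0$, and $m_0\ge3$, then $\kappa_n=O(n^{-1/8+1/(4m_0)})$;
\item if $\iota=1$, $r=0$, and $m_0=1$, then $t_3=0$ and $\kappa_n=0$.
\end{itemize}
By Assumption \ref{a2}, $(r,0)$ is interior to $\Theta_\pi$. In these cases the sequence is therefore eventually admissible, and it has the required limit.

It remains to treat $\iota=1$, $r=0$, and $m_0=2$. Fix $\kappa$ with $|\kappa|<\bar\kappa$, so that $(0,\kappa)$ is interior to $\Theta_\pi$. Take $\delta_n:=[t_4/(1+\kappa^2/3)]^{1/4}n^{-1/8}$, and choose $w_n$ and $\varrho_n>0$ as before. By \eqref{relation},
\[
t_{3n}\to\kappa\,\{t_2t_4/[c_0(1+\kappa^2/3)]\}^{1/2}.
\]
As $\kappa$, $t_2$, and $t_4$ vary, these limits fill the interior of $\Gamma_0$, which is dense in $\Gamma_0$.
\end{proof}

\begin{proof}[Proof of \eqref{cov} and Corollary \ref{c-int}]
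The function $S_j(\varrho)$ lies in the $j$th chaos and is orthogonal to $S_\eta$. This gives the independence of $Z_2,Z_3,Z_4$. Maximizing coordinate by coordinate gives the formula for $\Lambda^*$.

For $j\ge1$, we have $\sum_{0\le i\le j}\|\M_{0,i,j}\|^2=j$. Hence $\langle S_3(\varrho),S_3(\varrho')\rangle=1/6+\sum_jjy^j$. For $S_4$, put $y_1:=y/(1-y)$ and $y_2:=y^2/(1-y^2)$. Sorting the terms according to which of the three gaps vanish gives
\[
\langle S_4(\varrho),S_4(\varrho')\rangle=4\Big[\frac1{24}+\frac{y_1}3+\frac{y_1^2}2+y_2\Big(\frac14+y_1+y_1^2\Big)\Big].
\]
These expressions simplify to \eqref{cov}.

The process $Z_2(\tanh z)$, $z\in\R$, is stationary with covariance $1/\cosh(z-z')$, so its derivative has unit variance. Let $l$ be the length of $\tanh^{-1}\Theta_\varrho$, and let $N$ be the number of intervals into which $\mathcal{R}$ divides $\Theta_\varrho$. On each interval, bound the exceedance probability by the probability at an endpoint plus the expected number of upcrossings, as in Davies (1977). Rice's formula gives
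\begin{equation}\label{rice}
\Prob(\Lambda(\K_\reg)>y)\le N[1-\Phi(\sqrt y)]+\frac l{2\pi}e^{-y/2},
\end{equation}
where $\Phi$ is the standard normal distribution function and $\pi$ here is the number. This is negligible relative to $\Prob(\chi_3^2>y)$, which has order $y^{1/2}e^{-y/2}$.

The law of $\Lambda(\K_r)$ is a mixture of chi-square laws with at most three degrees of freedom. The weight on $\chi^2_3$ is $1/2$ for odd $m_r$ and $1/4$ for even $m_r$. For $r\ne r'$, the functions $S_j(r)$ and $S_j(r')$ are not proportional, so the correlations of $Z_j(r)$ and $Z_j(r')$ are bounded in modulus by some $c<1$. Therefore
\[
\Prob(\Lambda(\K_r)>y,\ \Lambda(\K_{r'})>y)\le\Prob((1+c)\chi_6^2>2y)=o(e^{-y/2}).
\]
The Bonferroni inequalities complete the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p-mle}]
Fix $r\in\mathcal{R}\setminus\{0\}$. Because $\beta$ does not switch, the functions $\M_{0,1,2,l}$ with $l\ge3$ are orthogonal to $S_\eta$ and to all values of $S_2$, $C$, $A$, and $D$. Moreover, $\langle S_4(\varrho),\M_{0,1,2,l}\rangle=-2\varrho^{l+1}$. Hence a finite linear combination $h_r$ of them satisfies
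\[
\langle S_4(\varrho),h_r\rangle=\varrho^4\prod_{r'\in\mathcal{R}\setminus\{r\}}(\varrho-r').
\]

Condition on the restriction of $\G$ to the orthogonal complement of $h_r$. This fixes $\Lambda(\K_\reg)$ and all $\Lambda(\K_{r'})$ with $r'\ne r$. Since $S_4(r)$ is orthogonal to the other generators of $\K_r$, the variable $\Lambda(\K_r)$ is a constant plus $Z_4(r)_+^2$, and $Z_4(r)$ is conditionally normal with positive variance. It follows that $\Prob(\mathcal{E}_r)>0$ and that, almost surely on $\mathcal{E}_r$, $\Lambda(\K_r)$ strictly exceeds all the other terms.

Consider any joint weak limit point $(\hat\bt,\hat\pi_\infty,\G)$ of the estimator and the score process, and write $\hat\pi_\infty=(\varrho_\infty,\kappa_\infty)$. By the proof of Proposition \ref{p-general}, it maximizes the limit criterion. If $\varrho_\infty\hat t_4\ne0$, the proof of Proposition \ref{p-main} shows that $\varrho_\infty=r\in\mathcal{R}\setminus\{0\}$, that $\kappa_\infty=0$, and that the maximizer lies in $\K_r$ up to the span of $S_\eta$. Then $\hat t_4=T_r$ and $\mathcal{E}_r$ occurs. Conversely, almost surely on $\mathcal{E}_r$, the strict inequality forces $\varrho_\infty=r$, $\hat t_4=T_r$, and $\kappa_\infty=0$.

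By \eqref{division} and Proposition \ref{p-general}(a),
\[
n^{1/4}(\hat\beta_1-\beta_1^*)=-\hat\varrho\,(\sqrt n\hat\delta^4)^{1/2}+o_p(1).
\]
Along the subsequence, this converges to $-\varrho_\infty\hat t_4^{1/2}$, which proves the first limit. The second statement follows from the portmanteau theorem, since $\kappa=0$ means $\alpha=1/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p-local}]
By \eqref{lan}, the log-likelihood ratio converges under the null hypothesis to $\G(h_1)-\|h_1\|^2/2$, jointly with $LR_n$. Its exponential has mean one, so Le Cam's first lemma gives contiguity. By his third lemma, the limit under $\vartheta_n$ is obtained by weighting the null limit with this exponential. That weighting adds $\langle h,h_1\rangle$ to the mean of $\G(h)$ and leaves the covariance unchanged.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p-boot}]
Let $\theta_n^*\in\Theta_0$ be arbitrary. It suffices to prove convergence of the rejection probability along subsequences on which $\theta_n^*\to\theta^*$ and $\T_n\to\T$. Let $F$ be the distribution function of $\Lambda(\K_\T)$.

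We first show that $F$ is continuous on $(0,\infty)$ and that $F(0)\le1/2$. The variable $\Lambda(\K_\T)$ is a supremum of continuous affine functions of the centered Gaussian process $G(0,\cdot,\beta^*)$ on $\Theta_\pi$. Gaussian measures are log-concave (Borell, 1974), so $F$ is log-concave. By Lemma \ref{l-nondeg},
\[
0\le\Lambda(\K_\T)\le\mathcal{C}\sup_{\pi}|G(0,\pi,\beta^*)|^2.
\]
A centered Gaussian measure on a separable Banach space charges every ball around zero. Thus $F>0$ on $(0,\infty)$, and log-concavity implies continuity there. Next, choose $\varrho\in\Theta_\varrho$ with $\varrho B(\varrho)\ne0$. The sequences with $\delta_n=\bar\delta n^{-1/4}$ and $w_n=0$ show that $\Pi\K_\T$ contains the ray through $\varrho B(\varrho)S_2(\varrho)$. Hence $F(0)\le1/2$.

Now replace $\theta_n^*$ by any $\theta_n'=\theta_n^*+O(n^{-1/2})$. As a function of $(\psi,\pi)$, the vector $\sqrt n\,t$ changes only in its second block, by $O(\delta^2)$. Its fourth block shows that $\delta\to0$ whenever $\sqrt n\,t$ is bounded. The limit set $\T$ is therefore unchanged.

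By Proposition \ref{p-general}(b), for every $y>0$ and $c<\infty$, the probability that $LR_n\le y$ converges to $F(y)$ uniformly over parameters within $cn^{-1/2}$ of $\theta_n^*$ and initial values of norm at most $c$. By Proposition \ref{p-general}(a), the bootstrap distribution function at $y$ thus converges to $F(y)$ in probability.

For small $c>0$, choose $y_\pm>0$ with $F(y_\pm)=1-\alpha_0\pm c$. Then $y_-\le c_n^*\le y_+$ with probability approaching one. Since $LR_n$ has limit distribution $F$, every limit point of the rejection probability lies in $[\alpha_0-c,\alpha_0+c]$. Letting $c\to0$ completes the proof.
\end{proof}

\subsection{Auxiliary results}

Smooth fields are closed under sums, products, differentiation, smooth changes of parameter, and integration of a parameter over a compact interval. They are also closed under $\E_{k-1}$, by Fubini's theorem and dominated convergence. The field $Y_k=\phi(L)^{-1}e_k$ is smooth in $\beta^*$, because its moving average coefficients and their derivatives decay geometrically, locally uniformly.

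\begin{lemma}\label{l-smooth}
As $m\to-\infty$, $\log p_{[m,k]}-\log p_{[m,k-1]}$ converges almost surely to a smooth field $\log p_k$. The convergence holds locally uniformly in $(\vartheta,\beta^*)$ for all derivatives. The same is true for the companion, with limit $\log p_k^G$.
\end{lemma}

\begin{proof}
Let $o_k$ be the log odds of $X_k=1$ given the observations from date $m$ to date $k-1$, and let $L_k:=\log[f_k(\theta_1)/f_k(\theta_2)]$, a smooth field. Then
\[
o_{k+1}=F_\pi(o_k+L_k),\qquad F_\pi(z):=\log\frac{p_{11}e^z+p_{21}}{p_{12}e^z+p_{22}},
\]
and the log predictive density is
\begin{equation}\label{pred}
\log f_k(\theta_2)+\log(1+e^{o_k+L_k})-\log(1+e^{o_k}).
\end{equation}
For $(p_{11},p_{22})$ in a compact subset of $(0,1)^2$, the function $F_\pi$ and all its derivatives are bounded. Its derivative in $z$ is the difference of two logistic functions whose arguments differ by a bounded constant. Hence $|F_\pi'|\le\rho<1$, and $o_k$ converges uniformly as $m\to-\infty$.

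For a parameter derivative $\partial$ of any positive order,
\[
\partial o_{k+1}=F_\pi'(o_k+L_k)\,\partial o_k+r_k.
\]
Here $r_k$ is a polynomial, with bounded coefficients, in derivatives of $L_k$ and lower-order derivatives of $o_k$. By induction on the order, $\sup|r_k|$ has a stationary bound $\bar r_k$ that is free of $m$ and has all moments. Then $\sup|\partial o_k|\le\mathcal{C}+\sum_{j\ge0}\rho^j\bar r_{k-1-j}$, a bound with the same properties. The Arzel\`a--Ascoli theorem extends the convergence to all derivatives, and \eqref{pred} gives the claim.

For the companion, put $y_k:=Y_k-\nu-b'\Y_{k-1}$. The Kalman recursions for the prediction variance and mean of $\delta\tilde U_k$ are
\[
P_{k+1}=\frac{\varrho^2vP_k}{v+P_k}+\delta^2(1-\varrho^2),\qquad \hat z_{k+1}=\varrho\,\frac{v\hat z_k+P_ky_k}{v+P_k},
\]
started at $(\delta^2,0)$. We have $0\le P_k\le\delta^2$, and the recursions contract in $P_k$ and $\hat z_k$ with constants $\varrho^2$ and $|\varrho|$. The same induction applies, first to $P_k$ and then to $\hat z_k$. In the limit, $\hat z_{k+1}=a\hat z_k+(\varrho-a)y_k$, which gives the prediction error used in \eqref{companion}.
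\end{proof}

\begin{lemma}\label{l-init}
In the setting of Proposition \ref{p-general}, let $d(\vartheta):=|\theta_1-\theta_n^*|+|\theta_2-\theta_n^*|$. Then (a) uniformly in $\vartheta$,
\[
\Big|\ell_n(\vartheta)-\ell_{0n}(\theta_n^*)-\sum_{k=1}^ng_k(\vartheta)\Big|\le O_p(1)\,d(\vartheta),
\]
where $g_k$ is computed from the stationary process with the same innovations; and (b) $d(\hat\vartheta)\to0$ and $\hat\theta_0-\theta_n^*\to0$ in probability.
\end{lemma}

\begin{proof}
The standardized parameter spaces lie in one compact set on which the variances are bounded away from zero. Thus $\log[f_k(\theta_j)/f_k(\theta_n^*)]$ is a quadratic polynomial in $(Y_k,\Y_{k-1})$ with coefficients $O(d(\vartheta))$.

Changing $\Y_0$ to its stationary counterpart changes $Y_k$ by at most $O_p(1)\rho^k$, for some $\rho<1$ and all $k$. The log-likelihood ratio along each regime path then changes by at most $O_p(1)d(\vartheta)$, uniformly over paths. The same bound holds after averaging the likelihood ratio over paths.

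Changing $\xi$ to the filter based on the infinite past changes $o_k$ by at most $\mathcal{C}\rho^k$. The derivative of \eqref{pred} in $o_k$ is at most $|L_k|/4$ in modulus. The total change is therefore at most $\mathcal{C}\sum_k\rho^k|L_k|\le O_p(1)d(\vartheta)$. This proves (a).

By the ergodic theorem, $n^{-1}\sum_kg_k$ converges uniformly in $(\vartheta,\beta^*)$ to the continuous function $\E g_k\le0$. Equality requires that, almost surely, a mixture of $f_k(\theta_1)$ and $f_k(\theta_2)$ with positive weights equal $f_k(\theta^*)$ as a density. Finite normal mixtures are identifiable and $\Y$ has a density, so this forces $\theta_1=\theta_2=\theta^*$. Part (b) follows from compactness and (a).
\end{proof}

\begin{lemma}\label{l-clt}
If $R_k$ is a smooth field and $\bar R_k:=R_k-\E_{k-1}R_k$, then $n^{-1/2}\sum_{k=1}^n\bar R_k$ converges weakly to $\G(\bar R_k)$ in the supremum norm on compact sets.
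\end{lemma}

\begin{proof}
The finite-dimensional distributions converge by the central limit theorem for stationary, ergodic, square integrable martingale differences (Billingsley, 1961). Every derivative $\partial\bar R_k$ is also a martingale difference, so
\[
\E\Big|n^{-1/2}\sum_{k=1}^n\partial\bar R_k\Big|^2=\E|\partial\bar R_1|^2.
\]
The normalized sums are thus bounded in probability in every local $L^2$ Sobolev norm. Sobolev embedding bounds them locally in $C^1$, which gives tightness.
\end{proof}

\begin{lemma}\label{l-nondeg}
Under Assumption \ref{a1}, there is $c>0$ such that $t(\vartheta)'Jt(\vartheta)\ge c|t(\vartheta)|^2$ on a neighborhood of $\{\psi=0\}\times\Theta_\pi\times\{\beta^*\}$.
\end{lemma}

\begin{proof}
Suppose not. Then, along a sequence with $\psi\to0$, the vector $t/|t|$ converges to a unit vector $\bt=(t_\eta,t_2,t_3,t_4,u,\bar w\otimes\bar w)$ with $\bt'R_k(0,\pi,\beta^*)=0$ almost surely. Two restrictions pass to the limit. Since $\delta^4|w|^2=\delta^2|\delta w|^2=o(|t|^2)$, we have $t_4\bar w=0$. Since $|\varrho^\iota\kappa|\delta^4\le|\delta||t|$, we have $t_4\varrho^\iota\kappa=0$. Thus \eqref{score} applies, and each of its chaos components is zero.

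Only $t_3C(\varrho)+A(\varrho;u)$ contributes to the third chaos, because $D$ is even in the innovations. If $\iota=0$, then $u_\sigma=0$, and the coefficient of $H_3(x_0)$ gives $t_3=0$. If $\iota=1$, that coefficient gives $u_\sigma=0$. With $u_1$ the first element of $u_\beta$, the coefficients of $H_2(x_0)x_1$ and $x_0H_2(x_1)$ then give
\[
u_1+t_3/3=0,\qquad \varrho u_1+t_3/3=0.
\]
Since $\varrho\ne1$, again $t_3=0$. In both cases, the terms containing $H_2(x_0)$ now give $u_\beta'\Y=0$. Hence $u=0$.

Only $t_4S_4(\varrho)+D(\varrho;\bar w)$ contributes to the fourth chaos, and at most one of $t_4$ and $\bar w$ is nonzero. If $\bar w=0$, the coefficient $-t_4/12$ of $H_4(x_0)$ gives $t_4=0$. If $t_4=0$, that coefficient is $\bar w_\sigma^2/8$, so $\bar w_\sigma=0$. The terms containing $H_2(x_0)$ then show that $(\bar w_\beta'\Y)^2$ is constant, so $\bar w_\beta=0$.

What remains is $[t_\eta+t_2q(\varrho)]'S_\eta+t_2S_2(\varrho)=0$. By Proposition \ref{p-deg}, $t_2=0$, and then $t_\eta=0$. This contradicts $|\bt|=1$.
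\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Andrews, D. W. K. (2000), ``Inconsistency of the Bootstrap When a Parameter Is on the Boundary of the Parameter Space,'' \emph{Econometrica}, 68, 399--405.

Andrews, D. W. K. and Ploberger, W. (1996), ``Testing for Serial Correlation Against an ARMA(1,1) Process,'' \emph{Journal of the American Statistical Association}, 91, 1331--1342.

Bi, Y., Zhang, C., and Calhoun, V. D. (2026), ``Timescale Coalescence Makes Hidden Persistent Forcing Spectrally Dark,'' arXiv:2603.20917.

Billingsley, P. (1961), ``The Lindeberg--L\'evy Theorem for Martingales,'' \emph{Proceedings of the American Mathematical Society}, 12, 788--792.

Borell, C. (1974), ``Convex Measures on Locally Convex Spaces,'' \emph{Arkiv f\"or Matematik}, 12, 239--252.

Carrasco, M., Hu, L., and Ploberger, W. (2014), ``Optimal Test for Markov Switching Parameters,'' \emph{Econometrica}, 82, 765--784, and supplement.

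Cho, J. S. and White, H. (2007), ``Testing for Regime Switching,'' \emph{Econometrica}, 75, 1671--1720.

Davies, R. B. (1977), ``Hypothesis Testing When a Nuisance Parameter Is Present Only Under the Alternative,'' \emph{Biometrika}, 64, 247--254.

Douc, R., Moulines, \'E., and Ryd\'en, T. (2004), ``Asymptotic Properties of the Maximum Likelihood Estimator in Autoregressive Models with Markov Regime,'' \emph{Annals of Statistics}, 32, 2254--2304.

Francq, C. and Zako\"ian, J.-M. (2001), ``Stationarity of Multivariate Markov-Switching ARMA Models,'' \emph{Journal of Econometrics}, 102, 339--364.

Garcia, R. (1998), ``Asymptotic Null Distribution of the Likelihood Ratio Test in Markov Switching Models,'' \emph{International Economic Review}, 39, 763--788.

Hamilton, J. D. (1989), ``A New Approach to the Economic Analysis of Nonstationary Time Series and the Business Cycle,'' \emph{Econometrica}, 57, 357--384.

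Hansen, B. E. (1992), ``The Likelihood Ratio Test Under Nonstandard Conditions: Testing the Markov Switching Model of GNP,'' \emph{Journal of Applied Econometrics}, 7, S61--S82.

Kasahara, H. and Shimotsu, K. (2015), ``Testing the Number of Components in Normal Mixture Regression Models,'' \emph{Journal of the American Statistical Association}, 110, 1632--1645.

Kasahara, H. and Shimotsu, K. (2018), ``Testing the Number of Regimes in Markov Regime Switching Models,'' arXiv:1801.06862.

Qu, Z. and Zhuo, F. (2021), ``Likelihood Ratio-Based Tests for Markov Regime Switching,'' \emph{Review of Economic Studies}, 88, 937--968.

Rockafellar, R. T. and Wets, R. J.-B. (1998), \emph{Variational Analysis}, Springer.

Rodriguez-Rondon, G. and Dufour, J.-M. (2026), ``Monte Carlo Likelihood-Ratio Tests for Markov Switching Models,'' Bank of Canada Staff Analytical Paper 2026-34.

Tuvaandorj, P. (2026), ``Bootstrap Likelihood Ratio Tests: Quotient Geometry and Conditional Inference,'' arXiv:2611.37598.

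Veres, S. (1987), ``Asymptotic Distributions of Likelihood Ratios for Overparametrized ARMA Processes,'' \emph{Journal of Time Series Analysis}, 8, 345--357.

\endgroup
\end{document}
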